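\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Vd}{V_{\mathrm{det}}}
\newcommand{\Vo}{V_{\mathrm{obs}}}
\newcommand{\Td}{\Theta_{\mathrm{det}}}
\newcommand{\To}{\Theta_{\mathrm{obs}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}\,}

\begin{document}

\title{The price of adapted drifts in robust Kalman-Bucy filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We compare three minimax mean square filtering errors for a linear system with an $n$-dimensional signal under $k$-ignorance. The unknown bounded drift is either deterministic, or adapted to the observation, or adapted to all the noise. For continuous coefficients and nondegenerate noise, we prove that the largest error is at most $75+22\log n$ times the smallest, whatever the horizon and the drift bound. We then construct two systems, each with a Brownian signal and a time-varying observation matrix, which show that either of the two steps can cost a constant multiple of $\log n$. Thus restricting the drift to be adapted to the observation, the case in which Ji, Kong and Sun obtain an explicit filter, lowers the minimax error by a factor whose worst-case order is exactly $\log n$.

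{\textbf{Key words}. }Kalman-Bucy filter, drift uncertainty, minimax risk, adapted drift, feedback, mutual information.

\section{Introduction}

The filter of Kalman and Bucy \cite{KB} gives the best mean square estimate of a linear Gaussian signal when the model is known (see Liptser and Shiryaev \cite{LS}). Several theories allow the model to be uncertain. Allan and Cohen \cite{AC} treat unknown parameters by optimal control. Ji, Kong and Sun \cite{JKS} use the $k$-ignorance model of Chen and Epstein \cite{CE}, and their approach is extended to uncertain observations and to convex operators in \cite{JKS2,JKSZ}.

In \cite{JKS} the signal $x_t\in\mathbb{R}^n$ and the observation $m_t$ obey, under a measure $P^\theta$,
\begin{equation}
\left\{
\begin{array}{rll}
dx_t&=(F_tx_t+f_t+\theta_t)dt+dw^\theta_t,&\quad x(0)=x_0,\\
dm_t&=(G_tx_t+g_t)dt+dv_t,&\quad m(0)=0,
\end{array}
\right.\label{system}
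\end{equation}
where $\theta$ is any adapted process with $|\theta_t|\le\mu$. The robust error at time $T$ is
\[
V=\inf_\zeta\sup_\theta E_{P^\theta}\|x_T-\zeta\|^2,
\]
the infimum being over functions of the observation. Ji, Kong and Sun prove that a least favourable drift $\theta^*$ exists. They reduce the robust filter to the classical one plus a correction under the further hypothesis that $\theta^*$ is adapted to the observation \cite[Corollaries 3.4 and 3.5]{JKS}. The same hypothesis appears in \cite[Corollaries 3.7 and 3.8]{JKSZ}.

We ask how much of the robust problem is captured by such drifts. Let $\Vo$ be the minimax error when $\theta$ must be adapted to the observation, and $\Vd$ the minimax error when $\theta$ must be deterministic. In both cases each individual model has a Kalman-Bucy filter. Clearly $\Vd\le\Vo\le V$. For every system with continuous coefficients and nondegenerate noise, we prove (Theorem \ref{upper}) that
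\begin{equation}
V\le(75+22\log n)\,\Vd .\label{intro1}
\end{equation}
For every $n$, we also construct (Theorem \ref{lower}) two systems with $F=0$ and time-varying $G$ which satisfy, respectively,
\begin{equation}
V\ge c\,(\log n)\,\Vo\qquad\text{and}\qquad\Vo\ge c\,(\log n)\,\Vd ,\label{intro2}
\end{equation}
where $c>0$ is a small absolute constant. So the robust error is determined by deterministic drifts up to a logarithm, and neither restriction of the drift can be made at a cost independent of the dimension.

The closest earlier comparison that we know of goes through affine estimators. For these, adaptedness costs at most a factor $2$. Together with Donoho's theorem \cite{Do} that affine estimators of one linear functional are nearly minimax, this gives $V\le\frac52n\Vd$ (Remark \ref{affine}). A factor $2$ also bounds the gain from feedback in the capacity of a Gaussian channel (see Cover and Pombra \cite{CP}). By \eqref{intro2}, no such bound holds for the minimax error. Adaptive and oblivious adversaries have also been compared for contaminated independent samples. Blanc, Lange, Malik and Tan \cite{BLMT} and Blanc and Valiant \cite{BV} prove equivalences up to a polynomial increase of the sample size, and Canonne et al.\ \cite{CHLLN} prove a separation for Gaussian mean testing. Those results concern a different type of corruption and do not compare risks in \eqref{system}.

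Our examples are built on a tree of depth of order $\log n$. The drift encodes a path in the tree, and each node fixes subspaces that carry the codewords of its descendants. If the drift is independent of the noise, the excess energy in these subspaces reveals all but the end of the path. An adapted drift can cancel the excess and hide the whole path. Several ingredients are borrowed. Energy statistics separate the two kinds of adversary in \cite{CHLLN}. The use of innovations to make an output look like pure noise is familiar from Kyle \cite{Ky}, and the random code is a tree version of Wyner's soft covering \cite{Wy}. The proof of \eqref{intro1} uses an information inequality of the type in Russo and Zou \cite{RZ}, and repeats over $\log n$ scales the classical information-theoretic method for minimax lower bounds (see Yang and Barron \cite{YB}).

Section 2 defines the three problems. Section 3 proves the upper bound and then gives the examples. Section 4 collects the known results that we use.

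\section{Problem formulation}

On a complete probability space $(\Omega,\mathcal F,P)$, let $w$ and $v$ be independent Brownian motions with covariance rates $Q_t$ and $R_t$. The dimension of $w$ is $n$ and that of $v$ is arbitrary. We assume throughout that $F,G,f,g,Q,R$ are deterministic and continuous on $[0,T]$, that $Q_t$ and $R_t$ are positive definite, and that $x_0$ is deterministic. Let $(x,m)$ solve \eqref{system} with $\theta=0$ and $w^0=w$. Write $\mathbb F=\{\mathcal F_t\}$ and $\mathbb Z=\{\mathcal Z_t\}$ for the augmented filtrations of $(w,v)$ and of $m$, and take $\mathcal F=\mathcal F_T$.

The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius or $L^2$ norm. Absolute values and inequalities of vectors are componentwise, and $\log$ is the natural logarithm. We write $\KL$ for relative entropy, $\mathsf I$ for mutual information and $\mathbb W$ for Wiener measure. The total variation distance is $\sup_B|\nu(B)-\nu'(B)|$.

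With $\Gamma_t=P_tG_t^\top R_t^{-1}$, the classical filter is
\[
\left\{
\begin{array}{rll}
d\bar x_t&=(F_t\bar x_t+f_t)dt+\Gamma_t\big(dm_t-(G_t\bar x_t+g_t)dt\big),&\quad\bar x_0=x_0,\\
\dot P_t&=F_tP_t+P_tF_t^\top-P_tG_t^\top R_t^{-1}G_tP_t+Q_t,&\quad P_0=0.
\end{array}
\right.
\]
Under $P$ the innovation $I_t=\int_0^tR_s^{-1/2}(dm_s-(G_s\bar x_s+g_s)ds)$ is a standard Brownian motion which generates $\mathbb Z$. The error $x_T-\bar x_T$ has law $N(0,P_T)$ and is independent of $I$.

Fix a nonnegative vector $\mu\in\mathbb R^n$. Let $\Theta$ be the set of $\mathbb F$-progressive processes with $|\theta_t|\le\mu$. Let $\To$ consist of its $\mathbb Z$-progressive elements and $\Td$ of its deterministic elements. For $\theta\in\Theta$ put
\[
\frac{dP^\theta}{dP}=\exp\Big(\int_0^T\theta_t^\top Q_t^{-1}dw_t-\frac12\int_0^T\theta_t^\top Q_t^{-1}\theta_tdt\Big),\qquad w^\theta_t=w_t-\int_0^t\theta_sds .
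\]
By Girsanov's theorem, $(w^\theta,v)$ has the same law under $P^\theta$ as $(w,v)$ has under $P$, and \eqref{system} holds. As in \cite{JKS}, fix $\epsilon\in(0,1)$ and let $\mathcal K_T$ be the set of $\mathcal Z_T$-measurable vectors in $L^{2+\epsilon}(\Omega,P;\mathbb R^n)$. Define
\begin{equation}
V=\inf_{\zeta\in\mathcal K_T}\sup_{\theta\in\Theta}E_{P^\theta}\|x_T-\zeta\|^2,\label{value}
\end{equation}
and define $\Vo$ and $\Vd$ by replacing $\Theta$ with $\To$ and $\Td$. By a \emph{system} we mean a choice of all the data above, including $T$ and $\mu$.

\begin{remark}\label{affine}
The error of an affine estimator has the form $N+B(\theta)$. Here $N$ is centred Gaussian with a law that does not depend on $\theta$, and $B$ is an affine function of the path of $\theta$. Its worst risk over $\Td$ is $E\|N\|^2+\sup\|B\|^2$, and its worst risk over $\Theta$ is at most twice this. Applying the factor $5/4$ of \cite{Do} to each coordinate gives $V\le\frac52n\Vd$. We do not use this bound below.
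\end{remark}

\section{Main results}

We first pass to a white noise model. For $\theta\in\Theta$ we have $x_t-\bar x_t=z_t+\tilde x_t$, where $z_0=\tilde x_0=0$ and
\[
\dot z_t=(F_t-\Gamma_tG_t)z_t+\theta_t,\qquad
d\tilde x_t=(F_t-\Gamma_tG_t)\tilde x_tdt+dw^\theta_t-\Gamma_tdv_t .
\]
Consequently
\begin{equation}
dI_t=h_tdt+d\beta_t,\qquad h_t=R_t^{-1/2}G_tz_t,\qquad d\beta_t=R_t^{-1/2}(G_t\tilde x_tdt+dv_t).\label{wn}
\end{equation}
The law of $(\tilde x,\beta)$ under $P^\theta$ does not depend on $\theta$. Hence $\beta$ is a standard Brownian motion in its own filtration, independent of $\tilde x_T\sim N(0,P_T)$.

Let $\mathcal C\subset L^2(0,T)\times\mathbb R^n$ be the set of pairs $(h,z_T)$ produced by deterministic drifts. It is a continuous linear image of a weakly compact, convex, symmetric subset of $L^2$. So it is closed, bounded, convex and symmetric. For every $\theta\in\Theta$ the random pair $(h,z_T)$ takes values in $\mathcal C$, and so do its conditional expectations. Put
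\[
\rho^2=\inf_\psi\sup_{(h,z)\in\mathcal C}E\Big\|z-\psi\Big(\int_0^\cdot h_sds+\beta\Big)\Big\|^2,
\]
where $\psi$ ranges over measurable maps. Call a random element $(h,z)$ of $\mathcal C$ a \emph{subgaussian pair} if
\begin{equation}
E\exp\langle\varphi,h\rangle\le\exp(\|\varphi\|^2/2)\qquad\text{for all }\varphi\in L^2(0,T).\label{subg}
\end{equation}

\begin{lemma}\label{reduction}
We have $\Vd\ge\tr P_T+\rho^2$ and
\[
\sqrt V\le\sqrt{\tr P_T}+2\sup(E\|z\|^2)^{1/2},
\]
where the supremum is over all subgaussian pairs.
\end{lemma}

\textbf{Proof}. Every $\zeta\in\mathcal K_T$ has the form $\bar x_T+\psi(I)$. If $\theta$ is deterministic, then $\tilde x_T$ is independent of $I$, and the risk of $\zeta$ is $\tr P_T+E_{P^\theta}\|z_T-\psi(I)\|^2$. This gives the first inequality.

Now fix $\theta\in\Theta$, take expectations under $P^\theta$, and set
\[
(h',z')=\tfrac12\big((h,z_T)-E[(h,z_T)|\mathcal Z_T]\big)\in\mathcal C .
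\]
For $\varphi\in L^2(0,T)$ let $N=\int_0^T\varphi^\top d\beta$, which has law $N(0,\|\varphi\|^2)$. By \eqref{wn}, $\langle\varphi,h\rangle+N$ is $\mathcal Z_T$-measurable. Therefore $\langle\varphi,h'\rangle=\frac12(E[N|\mathcal Z_T]-N)$. The Cauchy-Schwarz and Jensen inequalities give
\[
Ee^{\langle\varphi,h'\rangle}\le(Ee^{N})^{1/2}(Ee^{-N})^{1/2}=e^{\|\varphi\|^2/2},
\]
so $(h',z')$ is a subgaussian pair. The estimator $\bar x_T+E[z_T|\mathcal Z_T]$ belongs to $\mathcal K_T$ because $z_T$ is bounded, and its error is $\tilde x_T+2z'$. The second inequality now follows from Minkowski's inequality and the minimax identity (Theorem \ref{minimax}).

\rightline{$\square$}

The law of a subgaussian pair need not be a difficult prior when the noise is independent of it. The next lemma extracts a difficult prior by conditioning on a limited amount of information.

\begin{lemma}\label{scales}
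Every subgaussian pair satisfies $E\|z\|^2\le2(1+3e+e\log n)\rho^2$.
\end{lemma}

\textbf{Proof}. Write $X=(h,z)$. For a random element $U$ of a Polish space, defined jointly with $X$, put $(h_U,z_U)=E[X|U]\in\mathcal C$. Define the bounded nondecreasing function
\[
a(t)=\sup\{E\|z_U\|^2:\ \mathsf I(X;U)\le t\}.
\]
Let $\nu$ be the law of $X$ and $\nu_U$ its conditional law given $U$. By \eqref{subg} and Theorem \ref{info}(1), we have $\langle\varphi,h_U\rangle\le\KL(\nu_U\|\nu)+\|\varphi\|^2/2$ for all $\varphi$. Taking $\varphi=h_U$ and averaging gives
\begin{equation}
E\|h_U\|^2\le2\,\mathsf I(X;U).\label{energy}
\end{equation}

\emph{Step 1: $a(1)\le(1+2e)\rho^2$.} Fix a point $(h^*,z^*)\in\mathcal C$ and give equal weights to $\pm(h^*,z^*)$. The observed path $Y$ then has density $e^{-\|h^*\|^2/2}\cosh N$ with respect to $\mathbb W$, where $N=\int h^{*\top}dY$. The posterior mean of the target is $z^*\tanh N$. A Bayes risk is at most the minimax risk, so by Jensen's inequality
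\begin{equation}
\rho^2\ge\|z^*\|^2e^{-\|h^*\|^2/2}\,E_{\mathbb W}\frac1{\cosh N}\ge\|z^*\|^2e^{-\|h^*\|^2}.\label{twopoint}
\end{equation}
If $\|h^*\|>1$, apply this to $(h^*,z^*)/\|h^*\|$ instead. In both cases $\|z^*\|^2\le(1+e\|h^*\|^2)\rho^2$. Now take $(h^*,z^*)=(h_U,z_U)$ and use \eqref{energy}.

\emph{Step 2: $a(t)\le a(t/e)+e\rho^2$.} Suppose that $\mathsf I(X;U)\le t$. Let $Y=e^{-1/2}\int_0^\cdot h_U+\beta'$, where $\beta'$ is a standard Brownian motion independent of $(X,U)$. By Theorem \ref{info}(2) and \eqref{energy},
\[
\mathsf I(X;Y)\le\mathsf I(U;Y)\le\frac1{2e}E\|h_U\|^2\le\frac te .
\]
Since $X\to U\to Y$ is a Markov chain, $E[z_U|Y]=z_Y$. The law of $e^{-1/2}(h_U,z_U)$ is a prior on $\mathcal C$, and its Bayes risk is $e^{-1}(E\|z_U\|^2-E\|z_Y\|^2)$. This is at most $\rho^2$, so $E\|z_U\|^2\le a(t/e)+e\rho^2$.

\emph{Step 3: $E\|z\|^2\le2a(n)$.} We may assume that $S=E\|z\|^2>0$. Let $U=z+\sqrt{S/(2n)}\,W$, with $W$ an independent standard Gaussian vector in $\mathbb R^n$. Theorem \ref{info}(2) gives $\mathsf I(X;U)\le n$. Moreover,
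\[
S-E\|z_U\|^2=E\|z-z_U\|^2\le E\|z-U\|^2=S/2 .
\]

Finally, $\lceil\log n\rceil$ applications of Step 2 give $a(n)\le a(1)+e(1+\log n)\rho^2$. Steps 1 and 3 complete the proof.

\rightline{$\square$}

\begin{theorem}\label{upper}
Every system of Section 2 with an $n$-dimensional signal satisfies
\[
\Vd\le\Vo\le V\le(75+22\log n)\,\Vd .
\]
\end{theorem}

\textbf{Proof}. The first two inequalities follow from $\Td\subset\To\subset\Theta$. Put $C=8(1+3e+e\log n)$. By Lemmas \ref{reduction} and \ref{scales} and the Cauchy-Schwarz inequality,
\[
V\le\big(\sqrt{\tr P_T}+\sqrt C\rho\big)^2\le(1+C)(\tr P_T+\rho^2)\le(1+C)\Vd .
\]
It remains to note that $9+24e<75$ and $8e<22$.

\rightline{$\square$}

We turn to the examples. We first build a convex set $K\subset\mathbb R^d$ and a linear map $z$. On $K$, the map $z$ will be easy to estimate in independent noise and hard to estimate against feedback. Afterwards we place $K$ inside a system.

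Fix an integer $L\ge2$ and put
\[
N_k=2^{40(L+k)}\quad(1\le k\le L),\qquad\alpha=2^{-20L},\qquad\lambda=2^{5L/2},\qquad M=6N_L/\alpha^2 .
\]
The nodes of depth $k$ form the set $\mathcal T_k=\prod_{l=1}^k\{1,\dots,2^{N_l}\}$, which has at most $e^{N_k}$ elements. The elements $\ell$ of $\mathcal T_L$ are the leaves, and $u|i$ denotes the ancestor of $u$ at depth $i$. For $1\le i<k\le L$ we always write $j=k-i$, and we put
\[
D_{ik}=4^{j+5}N_k,\qquad\sigma_{ik}=2^{-2j-5},\qquad S_{ik}=\sigma_{ik}^2D_{ik}=4^{-j}N_k .
\]
The indices $ik$ are omitted when they are clear.

Attach to each node a unit vector $\phi_u\in\mathbb R^M$ so that $|\langle\phi_u,\phi_{u'}\rangle|\le\alpha$ for distinct nodes of equal depth. This is possible because two independent normalized random sign vectors violate the inequality with probability at most $2e^{-M\alpha^2/2}=2e^{-3N_L}$. Let
\[
\mathbb R^d=\mathbb R^{LM}\oplus\bigoplus_{i<k}\mathbb R^{D_{ik}\times M},\qquad h=(h^0,(h^{ik})_{i<k}),\qquad z(h)=h^0/\lambda .
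\]
Since $M=6\cdot2^{120L}$ and $D_{ik}\le2^{82L+8}$, we have
\begin{equation}
2d+1\le2^{210L}.\label{dimension}
\end{equation}

A \emph{code} is a family of vectors $\xi_{u,i}\in\mathbb R^{D_{ik}}$, indexed by $u\in\mathcal T_k$ and $1\le i<k\le L$. Given a code and a leaf $\ell$, define $h_\ell\in\mathbb R^d$ by
\[
h_\ell^0=\lambda(\phi_{\ell|1},\dots,\phi_{\ell|L}),\qquad h_\ell^{ik}=\xi_{\ell|k,i}\,\phi_{\ell|i}^\top .
\]
Let $K_\ell$ be the set of $h$ with $h^0=h^0_\ell$ and
\[
h^{ik}=(\xi_{\ell|k,i}+r_{ik})\phi_{\ell|i}^\top,\qquad\|r_{ik}\|\le2^{-j-3}\sqrt{S_{ik}}\qquad(i<k).
\]
Note that $\|z(h)\|=\sqrt L$ on $K_\ell$. Let $K$ be the convex hull of all the sets $\pm K_\ell$. It is compact and symmetric.

Next we define the feedback. Let $\Sigma_\ell$ be the positive semidefinite operator on $\mathbb R^d$ given by $(\Sigma_\ell y)^0=0$ and $(\Sigma_\ell y)^{ik}=\sigma_{ik}^2y^{ik}\phi_{\ell|i}\phi_{\ell|i}^\top$. The operator $B^\ell_t=\Sigma_\ell(\Id+t\Sigma_\ell)^{-1}$ is a contraction. For $y\in\mathbb R^d$ and a continuous path $\eta$, put
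\begin{equation}
\vartheta_\ell(t,y)=h_\ell-B_t^\ell(th_\ell+y),\qquad
\Phi_\ell(\eta)_t=\eta_t+\int_0^{t\wedge1}\vartheta_\ell(s,\eta_s)ds .\label{feedback}
\end{equation}

\begin{lemma}\label{hide}
Let $\eta$ be a standard Brownian motion in $\mathbb R^d$. There is a code with the following properties.

(a) For $i<k$ and $u,u'\in\mathcal T_k$,
$\ |\langle\xi_{u,i},\xi_{u',i}\rangle-S_{ik}1_{\{u=u'\}}|\le2^{-j-2}S_{ik}$.

(b) The average over all leaves $\ell$ of the laws of $\Phi_\ell(\eta)$ is within $0.01$ of $\mathbb W$ in total variation.

(c) For each leaf $\ell$, $\int_0^1\vartheta_\ell(t,\eta_t)dt\in K_\ell$ with probability at least $0.99$.
\end{lemma}

\textbf{Proof}. Draw the $\xi_{u,i}$ independently with law $N(0,\sigma_{ik}^2\Id)$. For independent standard Gaussian vectors $W,W'$ we have
\[
2\langle W,W'\rangle=\|(W+W')/\sqrt2\|^2-\|(W-W')/\sqrt2\|^2 .
\]
By Theorem \ref{tails}, each inequality in (a) therefore fails with probability at most $4\exp(-4^{-j-2}D/8)=4e^{-8N_k}$. So (a) fails with probability at most $4L^2e^{-6N_1}<0.01$.

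For (b) it suffices to work on $[0,1]$, since later increments are unchanged. Consider first a scalar $\xi\sim N(0,\sigma^2)$ and an independent scalar Brownian motion $\beta$. The conditional mean of $\xi$ given $(s\xi+\beta_s)_{s\le t}$ is
\[
\hat\xi_t=\frac{\sigma^2}{1+t\sigma^2}(t\xi+\beta_t).
\]
The innovation $y_t=\beta_t+\int_0^t(\xi-\hat\xi_s)ds$ is a standard Brownian motion and generates the same filtration as $t\xi+\beta_t$. Given $y$, the law of $\xi$ is $N(\hat\xi_1,\sigma^2/(1+\sigma^2))$. Let $\varrho_\sigma(\xi,y)$ be the density of this law with respect to $N(0,\sigma^2)$. By Bayes' formula, it is also the density with respect to $\mathbb W$ of the law of $y$ given $\xi$. Writing $E_\xi$ for integration against the law of $\xi$ with $y$ fixed, we have
\begin{equation}
E_\xi\varrho_\sigma(\xi,y)=1,\qquad\int E_\xi\varrho_\sigma(\xi,y)^2\,\mathbb W(dy)=1+\sigma^2 .\label{scalar}
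\end{equation}
Indeed, for a Gaussian pair with correlation $r$, the density with respect to the product of the marginals has second moment $1/(1-r^2)$. For the pair $(\xi,\hat\xi_1)$ we have $r^2=\sigma^2/(1+\sigma^2)$.

In block $0$, the map $\Phi_\ell$ adds the constant drift $h_\ell^0$. In block $ik$, it applies the scalar transformation above to each coordinate of $\eta^{ik}\phi_{\ell|i}$ and leaves the orthogonal part unchanged. Given the code, $\Phi_\ell(\eta)$ therefore has the density
\[
\mathcal D_\ell(y)=e^{\langle h^0_\ell,y_1^0\rangle-\|h_\ell^0\|^2/2}\prod_{k=1}^L\mathcal E_{\ell|k}(y)
\]
with respect to $\mathbb W$, where for $u\in\mathcal T_k$
\[
\mathcal E_u(y)=\prod_{i<k}\prod_{a=1}^{D_{ik}}\varrho_{\sigma_{ik}}\big((\xi_{u,i})_a,(y^{ik}\phi_{u|i})_a\big).
\]
For fixed $y$, the variables $\mathcal E_u(y)$ are independent functions of the code, each with mean one.

Suppose that $\ell$ and $\ell'$ agree up to depth $k$ and no further, where $0\le k\le L$. Averaging $\mathcal D_\ell\mathcal D_{\ell'}$ over the code removes all factors $\mathcal E_u$ of depth greater than $k$. The remaining factors involve disjoint blocks of $y$. By \eqref{scalar},
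\[
E_\xi\int\mathcal D_\ell\mathcal D_{\ell'}d\mathbb W
=e^{\langle h_\ell^0,h_{\ell'}^0\rangle}\prod_{l\le k}\prod_{i<l}(1+\sigma_{il}^2)^{D_{il}}
\le e^{\lambda^2\alpha L}\prod_{l\le k}e^{N_l/2}.
\]
Here we used $\langle h_\ell^0,h_{\ell'}^0\rangle\le\lambda^2(k+\alpha L)$, $\sum_{i<l}S_{il}\le N_l/3$ and $\lambda^2\le N_l/6$. The proportion of such pairs of leaves is at most $\prod_{l\le k}2^{-N_l}$. Hence the average $\bar{\mathcal D}$ of the densities satisfies
\[
E_\xi\int(\bar{\mathcal D}-1)^2d\mathbb W\le e^{\lambda^2\alpha L}(1+Le^{-N_1/6})-1\le10^{-6}.
\]
By Markov's inequality, $\int(\bar{\mathcal D}-1)^2d\mathbb W\le10^{-4}$ with probability at least $0.99$, and this implies (b). Fix a code that satisfies (a) and (b).

Block $0$ of the integral in (c) is $h_\ell^0$. Block $ik$ is $(\xi_{\ell|k,i}+r)\phi_{\ell|i}^\top$, where
\[
r=-\sigma^2\int_0^1\frac{t\xi_{\ell|k,i}+\eta^{ik}_t\phi_{\ell|i}}{1+t\sigma^2}\,dt .
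\]
Thus $\|r\|\le\sigma^2(\|\xi_{\ell|k,i}\|+\|W\|)$ for a standard Gaussian vector $W\in\mathbb R^D$. By (a), $\|\xi_{\ell|k,i}\|\le\sqrt D$. Also $\|W\|\le2\sqrt D$, except with probability at most $2e^{-D/8}$. In that case
\[
\|r\|\le3\sigma^2\sqrt D=3\sigma\sqrt S\le2^{-j-3}\sqrt S .
\]
A union bound over the blocks proves (c).

\rightline{$\square$}

From now on the code is fixed as in Lemma \ref{hide}. In independent noise, $z$ can be estimated on the whole convex hull $K$ with an error that does not grow with $L$.

\begin{lemma}\label{find}
Let $W$ be a standard Gaussian vector in $\mathbb R^d$. There is a bounded Borel map $\psi$ such that $E\|\psi(h+W)-z(h)\|^2\le4$ for all $h\in K$.
\end{lemma}

\textbf{Proof}. For $u\in\mathcal T_k$, let $\bar\phi_u\in\mathbb R^{LM}$ have $\phi_u$ in the $k$th slot and zeros elsewhere. For a set $\mathcal L$ of nodes, let $\Pi_{\mathcal L}$ be the orthogonal projection onto the span of $\{\bar\phi_u:u\in\mathcal L\}$. Put $\tau_{ik}=4^{-j}S_{ik}/16$. Given $y\in\mathbb R^d$, form the list
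\[
\mathcal L=\bigcup_i\big\{u\in\mathcal T_i:\ \|y^{ik}\phi_u\|^2\ge D_{ik}+\tau_{ik}\text{ for some }k>i\big\}.
\]
Let $\psi(y)$ be the point of the centred ball of radius $\sqrt L$ nearest to $\Pi_{\mathcal L}y^0/\lambda$. This ball contains $z(K)$.

Fix $h\in K$. Write it as a finite sum $\sum_ac_ah_a$ with $h_a\in K_{\ell_a}$ and $\sum_a|c_a|\le1$. For $u\in\mathcal T_k$ set
\[
p(u)=\sum_{a:\,\ell_a|k=u}c_a,\qquad q(u)=\sum_{a:\,\ell_a|k=u}|c_a| .
\]
Then $z(h)=\sum_up(u)\bar\phi_u$. At each depth the numbers $q(u)$ sum to at most $1$. So the deterministic set $\mathcal H=\{u:q(u)>2^{-L-4}\}$ has at most $L2^{L+4}\le\lambda^2$ elements.

Let $y=h+W$, $u\in\mathcal T_i$ and $k>i$. Then $y^{ik}\phi_u=s+W'$, where $W'$ is standard Gaussian in $\mathbb R^D$ and
\[
s=\sum_ac_a\langle\phi_{\ell_a|i},\phi_u\rangle(\xi_{\ell_a|k,i}+r_a),\qquad\|r_a\|\le2^{-j-3}\sqrt S .
\]
By Lemma \ref{hide}(a), the codewords of this block and the vectors $\xi_{\ell_a|k,i}+r_a$ have norm at most $\sqrt{2S}$. Moreover, for $u'\in\mathcal T_k$,
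\[
\big|\langle\xi_{\ell_a|k,i}+r_a,\xi_{u',i}\rangle-S1_{\{\ell_a|k=u'\}}\big|\le2^{-j-1}S .
\]
Hence $|\langle s,\xi_{u',i}\rangle-Sp(u')|\le2^{-j-1}S$ whenever $u'$ descends from $u$. We also have $\|s\|\le(q(u)+\alpha)\sqrt{2S}$. These two bounds give
\begin{equation}
\begin{array}{ll}
\|s\|^2\ge2\tau&\text{if }|p(u')|\ge2^{-j}\text{ for some descendant }u'\in\mathcal T_k\text{ of }u,\\[2pt]
\|s\|^2\le\tau/2&\text{if }u\notin\mathcal H .
\end{array}\label{gap}
\end{equation}

Let $\mathcal A$ be the event that, for all such $u$ and $k$,
\[
\big|\|W'\|^2-D\big|\le\tau/8\qquad\text{and}\qquad|\langle s,W'\rangle|\le\|s\|\sqrt\tau/8 .
\]
We have $\tau\le D$ and $\tau^2/(512D)=2^{30j-27}N_i\ge8N_i$. By Theorem \ref{tails}, a given pair $(u,k)$ violates these conditions with probability at most $4e^{-8N_i}$. So $\mathcal A$ fails with probability at most $4L^2e^{-7N_1}$. The loss never exceeds $4L$, so the complement of $\mathcal A$ contributes less than $1/2$ to the risk.

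On $\mathcal A$, the statistic $\|s+W'\|^2-D$ differs from $\|s\|^2$ by at most $\|s\|\sqrt\tau/4+\tau/8$. It is thus above $\tau$ in the first case of \eqref{gap} and below $\tau$ in the second. It follows that $\mathcal L\subset\mathcal H$. It also follows that if $u\notin\mathcal L$, then $|p(u')|<2^{-j}$ for every descendant $u'$ lying $j\ge1$ levels below $u$.

Apply the last fact to the first unlisted node on the path to a leaf. The sum of $|p(u)|$ over the unlisted nodes of that path is then at most $1+\sum_{j\ge1}2^{-j}=2$. Therefore
\[
\sum_{u\notin\mathcal L}p(u)^2\le\sum_{u\notin\mathcal L}q(u)|p(u)|=\sum_a|c_a|\sum_{k:\,\ell_a|k\notin\mathcal L}\big|p(\ell_a|k)\big|\le2 .
\]
On $\mathcal A$ we conclude that
\begin{align*}
\|\psi(y)-z(h)\|^2&\le\|z(h)-\Pi_{\mathcal L}z(h)\|^2+\lambda^{-2}\|\Pi_{\mathcal L}W^0\|^2\\
&\le\Big\|\sum_{u\notin\mathcal L}p(u)\bar\phi_u\Big\|^2+\lambda^{-2}\|\Pi_{\mathcal H}W^0\|^2\\
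&\le2+\alpha L+\lambda^{-2}\|\Pi_{\mathcal H}W^0\|^2 .
\end{align*}
The last term has mean at most $1$, and $\alpha L<1/2$.

\rightline{$\square$}

We need a version of this estimator that tolerates small perturbations. The map $\bar\psi(y)=E\psi(y+\sqrt8\,W/3)$ is bounded and Lipschitz. By Jensen's inequality, the continuous function $h\mapsto E\|\bar\psi(h+W/3)-z(h)\|^2$ is at most $4$ on $K$. Approximating $K$ from outside, we find $\delta\in(0,0.1]$ and a bounded polytope
\[
K'=\{h:\|h\|_*\le1\},\qquad\|h\|_*=\max_{1\le l\le J}|\langle a_l,h\rangle|,
\]
such that $K'$ contains the closed $\delta$-neighbourhood of $K$ and
\begin{equation}
E\|\bar\psi(h+W/3)-z(h)\|^2\le5\qquad\text{for all }h\in K'.\label{five}
\end{equation}
All these objects are fixed once $L$ is given.

We now define the systems. The $k$-ignorance constraint is a box, so the shape of $K'$ has to enter through the observation. One scalar coordinate $\pi$ will act as a bounded disturbance in measurements along the normals $a_l$.

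Let $n\ge2d+1$. Take $F=0$, $f=0$, $g=0$, $x_0=0$, $Q=\Id$ and $R=\Id$, so that $x=w$. Write the first $2d+1$ coordinates of $x$ as $(b,\eta,\pi)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$. Any remaining coordinates are unobserved and have drift bound $0$. There are four positive parameters, chosen in this order: $\kappa$ large, $A$ large, $\Delta$ small and $\gamma$ large.

Let $H$ be the diagonal matrix which multiplies block $0$ by $\lambda A^{-2}$ and the other blocks by $A^{-1}$. Thus $b^0=A^2z(Hb)$. Choose $\mu$ so that the constraint on $\theta=(\theta^b,\theta^\eta,\theta^\pi)$ reads
\[
H\theta_t^b\in[-\kappa,\kappa]^d,\qquad\theta_t^\eta=0,\qquad|\theta^\pi_t|\le1/\Delta .
\]
Put $t_l=1+l\Delta$ and $T=t_{2J+1}$, with $\Delta$ so small that $T\le2$. Let $\Lambda:[0,T]\to\mathbb R^d$ vanish on $[0,1]$, equal $a_l$ at $t_{2l-1}$ for $1\le l\le J$, vanish at the other grid points, and be linear between consecutive grid points. The observation $m=(m^1,m^2)\in\mathbb R\times\mathbb R^d$ is
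\begin{equation}
\left\{
\begin{array}{rl}
dm^1_t&=\gamma\,(\pi_t+\langle\Lambda_t,Hb_t\rangle)dt+dv^1_t,\\
dm^2_t&=\gamma\,\chi_t\,(Hb_t+\eta_t)dt+dv_t^2 .
\end{array}
\right.\label{example}
\end{equation}
In \emph{System I}, $\chi$ vanishes on $[0,t_{2J}]$ and then increases linearly to $\chi_T=1$. In \emph{System II}, $\chi\equiv1$.

In both systems $G_t=\gamma\bar G_t$, where $\bar G$ is continuous and does not depend on $\gamma$. Put $Y_t=m_t-m_{(t-1/\gamma)^+}$. The drifts are bounded, so $x$ is mean square continuous uniformly in $\theta$. Since also $x_0=0$, we have, with the other parameters fixed,
\begin{equation}
\lim_{\gamma\to\infty}\ \sup_{\theta\in\Theta}\ \sup_{t\le T}E_{P^\theta}\|Y_t-\bar G_tx_t\|^2=0 .\label{readout}
\end{equation}

\begin{lemma}\label{small}
Fix $\kappa$. If $A$ is large enough, then $\Delta$ small enough and then $\gamma$ large enough, we have $\Vo\le46A^4$ in System I and $\Vd\le46A^4$ in System II.
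\end{lemma}

\textbf{Proof}. Let $\theta\in\To$ in System I, or $\theta\in\Td$ in System II. Write $o(1)$ for a quantity whose $L^2(P^\theta)$ norm tends to zero, uniformly in $\theta$, when first $\gamma\to\infty$ and then $\Delta\to0$. The increments of $b$, $\eta$ and $w^\theta$ between grid points are $o(1)$. By \eqref{readout},
\[
c_l:=Y^1_{t_{2l-1}}-Y^1_{t_{2l-2}}=\langle a_l,Hb_1\rangle+\int_{t_{2l-2}}^{t_{2l-1}}\theta^\pi_tdt+o(1),\qquad1\le l\le J,
\]
and the integral lies in $[-1,1]$. Let $\tilde h$ be the minimizer of $\max_l|c_l-\langle a_l,\cdot\rangle|$ of least Euclidean norm. Then $\|Hb_1-\tilde h\|_*\le2+\varepsilon$ with $0\le\varepsilon=o(1)$.

Put $h=(Hb_1-\tilde h)/3$ if this vector lies in $K'$, and $h=0$ otherwise. In the second case $\varepsilon>1$, so $\|Hb_1-\tilde h\|_*\le3\varepsilon$. Therefore
\begin{equation}
Hb_T=\tilde h+3h+o(1),\qquad(Y^2_T-\tilde h)/3=h+\eta_1/3+o(1).\label{local}
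\end{equation}

We claim that under $P^\theta$ the vector $\eta_1$ is standard Gaussian and independent of $h$. Let $\mathcal G$ be the completed $\sigma$-field generated by $(b,\pi,v)$ on $[0,t_{2J}]$. The vector $h$ is $\mathcal G$-measurable. On this interval $\theta$ is adapted to $(b,\pi,v)$: in System I because $\chi=0$ there, and in System II because $\theta$ is deterministic. As $\theta^\eta=0$, the density of $P^\theta$ on $\mathcal F_{t_{2J}}$ is $\mathcal G$-measurable. Under $P$, the vector $\eta_1$ is standard Gaussian and independent of $\mathcal G$. The claim follows.

Estimate $b_T^0$ by $A^2\big[z(\tilde h)+3\bar\psi((Y_T^2-\tilde h)/3)\big]$, each $b_T^{ik}$ by $A\tilde h^{ik}$, $\pi_T$ by $Y_T^1$, and all other coordinates by $0$. This estimator grows at most linearly in finitely many values of $m$, so it belongs to $\mathcal K_T$. By \eqref{five}, \eqref{readout}, \eqref{local} and the Lipschitz property of $\bar\psi$, its risk is at most
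\[
45A^4+9A^2\max_{h'\in K'}\|h'\|^2+2n+o(1).
\]
This is below $46A^4$ for the stated choice of parameters.

\rightline{$\square$}

\begin{lemma}\label{large}
If $\kappa$ and $A$ are large enough, then for each $\Delta$ with $T\le2$ and all large enough $\gamma$, we have $V\ge0.046LA^4$ in System I and $\Vo\ge0.046LA^4$ in System II.
\end{lemma}

\textbf{Proof}. Let $y_t=Hb_t+\eta_t$. Put $\tilde y=y$ in System I and $\tilde y=Y^2$ in System II. Write $[\cdot]_\kappa$ for the projection onto $[-\kappa,\kappa]^d$. For a leaf $\ell$, solve path by path the Lipschitz equation
\[
\dot U_t=[\vartheta_\ell(t,\tilde y_t-U_t)]_\kappa\quad(0\le t\le1),\qquad U_0=0,
\]
and set $U_t=U_1$ for $t>1$. Define a drift $\theta=\theta(\ell)$ by
\[
\theta^b_t=H^{-1}\dot U_t,\qquad\theta^\pi_t=-\langle\dot\Lambda_t,U_1\rangle1_{\{t>1,\ U_1\in K'\}} .
\]
It belongs to $\Theta$. In System II it belongs to $\To$.

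Let $w^b$ and $w^\pi$ be the components of $w^\theta$ corresponding to $b$ and $\pi$. Under $P^\theta$, the process $(w^b,\eta,w^\pi,v)$ is a standard Brownian motion, and $Hb=Hw^b+U$. For $t\le1$ the discrepancy $\varepsilon_t=\dot U_t-\vartheta_\ell(t,\eta_t)$ satisfies
\[
\|\varepsilon_t\|\le\big\|[\vartheta_\ell(t,\eta_t)]_\kappa-\vartheta_\ell(t,\eta_t)\big\|+\|Hw^b_t\|+\|\tilde y_t-y_t\| .
\]
The three terms become small in $L^2(dt\times P^\theta)$ when $\kappa$, $A$ and $\gamma$, respectively, become large. There are finitely many leaves, so we can arrange that
\begin{equation}
E_{P^\theta}\int_0^1\|\varepsilon_t\|^2dt\le(\delta/10)^2\le10^{-4}\qquad\text{for every }\ell.\label{discrepancy}
\end{equation}
By Lemma \ref{hide}(c) and Markov's inequality, $U_1$ is within $\delta$ of $K_\ell$ with probability at least $0.98$. Hence
\begin{equation}
P^\theta\big(U_1\in K',\ \|z(U_1)\|\ge0.9\sqrt L\big)\ge0.98 .\label{endpoint}
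\end{equation}

Next we compare the laws of the observation. Define the adapted process
\[
\Xi_t=(\Id+t\Sigma_\ell)\int_0^t(\Id+s\Sigma_\ell)^{-1}\varepsilon_sds\quad(t\le1),\qquad\Xi_t=\Xi_1\quad(t>1).
\]
On $[0,1]$ we have $\dot\Xi_t=\varepsilon_t+B_t^\ell\Xi_t=\varepsilon_t+\int_0^tB^\ell_s\varepsilon_sds$. The first expression and \eqref{feedback} give $\eta+U=\Phi_\ell(\eta+\Xi)$. The second gives $\|\dot\Xi\|\le2\|\varepsilon\|$ in $L^2(0,1)$. By \eqref{discrepancy} and Theorem \ref{info}(3) and (4), the law of $(w^b,\eta+\Xi,w^\pi,v)$ under $P^\theta$ is within $0.01$ of $\mathbb W$ in total variation.

Let $\bar P$ be the law obtained by choosing $\ell$ uniformly and then using $P^{\theta(\ell)}$. Apply $\Phi_\ell$ to the second component, average over $\ell$, and use Lemma \ref{hide}(b). This shows that the law of
\[
Z=(w^b,\eta+U,w^\pi,v)
\]
under $\bar P$ is within $0.02$ of $\mathbb W$, which is the law of $(b,\eta,\pi,v)$ under $P$. On the event $\{U_1\in K'\}$ we have, for all $t\le T$,
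\[
\pi_t+\langle\Lambda_t,Hb_t\rangle=w_t^\pi+\langle\Lambda_t,Hw_t^b\rangle,\qquad Hb_t+\eta_t=Hw^b_t+(\eta_t+U_t).
\]
On this event, $m$ is therefore obtained by substituting $Z$ for $(b,\eta,\pi,v)$ in \eqref{example}. By \eqref{endpoint}, the laws of $m$ under $P$ and $\bar P$ are within $0.04$ of each other.

Let $\zeta\in\mathcal K_T$ have risk at most $\mathcal R$ under $P$ and under every $P^{\theta(\ell)}$, and let $\zeta^0$ be its estimate of $b^0_T$. Since $b_T^0=(w^b_T)^0+A^2z(U_1)$ and $T\le2$,
\[
E_P\|\zeta^0\|^2\le2\mathcal R+4d,\qquad E_{\bar P}\|\zeta^0-A^2z(U_1)\|^2\le2\mathcal R+4d .
\]
Put $r=0.45A^2\sqrt L$. By \eqref{endpoint} and Markov's inequality,
\[
0.96\le P(\|\zeta^0\|\ge r)+\bar P(\|\zeta^0\|<r)\le\frac{2(2\mathcal R+4d)}{r^2}+0.02 .
\]
Thus $\mathcal R\ge0.047LA^4-2d$, which exceeds $0.046LA^4$ for large $A$.

\rightline{$\square$}

\begin{theorem}\label{lower}
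Let $c=10^{-6}$. For every $n$ there are two systems with an $n$-dimensional signal, $F=0$, $f=0$, $g=0$, $Q=\Id$, $R=\Id$, $T\le2$, a continuous time-dependent $G$ and a suitable vector $\mu\ge0$, such that
\[
V\ge c\,(\log n)\,\Vo\ \text{ in the first},\qquad\Vo\ge c\,(\log n)\,\Vd\ \text{ in the second}.
\]
\end{theorem}

\textbf{Proof}. If $n<2^{420}$, then $c\log n<1$ and any such system will do. Otherwise take $L=\lfloor(\log_2n)/210\rfloor\ge2$. By \eqref{dimension}, $n\ge2d+1$. Choose $\kappa$, $A$, $\Delta$ and $\gamma$, in this order, so that Lemmas \ref{small} and \ref{large} both apply. Then $V/\Vo$ in System I and $\Vo/\Vd$ in System II are at least $L/1000\ge c\log n$.

\rightline{$\square$}

The Bayes risk of a mixture is at most the minimax risk over its components. Theorems \ref{upper} and \ref{lower} therefore give the following.

\begin{corollary}
For $n\ge2$, the supremum of each of the ratios $V/\Vo$, $\Vo/\Vd$ and $V/\Vd$ over the systems of Section 2 with an $n$-dimensional signal lies between $c\log n$ and $75+22\log n$. In the first system of Theorem \ref{lower}, every mixture of measures $P^\theta$ with $\theta\in\To$ has Bayes risk at most $V/(c\log n)$.
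\end{corollary}

\begin{remark}
It is necessary to compare minimax values, or mixtures, rather than single drifts. If $\theta\in\To$, then $\bar x_T+z_T$ is an estimator whose risk under $P^\theta$ is $\tr P_T$. If $\mu\ne0$, then $\rho>0$ by \eqref{twopoint}, and so $V>\tr P_T$ by Lemma \ref{reduction}. Hence for $\mu\neq0$ no single drift adapted to the observation is least favourable.
\end{remark}

\begin{remark}
The constants have not been optimized, and the examples give a large ratio only in very high dimension. They use a time-varying $G$ and a vector $\mu$ with unequal entries, some of them zero. We do not determine the order of the ratios among time-invariant systems.
\end{remark}

\section{Appendix}

The following known results are used above.

\begin{theorem}[Minimax identity; see {\cite[Lemma 3.1 and Theorem 3.2]{JKS}}]\label{minimax}
For every system of Section 2,
\[
V=\sup_{\theta\in\Theta}\inf_{\zeta\in\mathcal K_T}E_{P^\theta}\|x_T-\zeta\|^2 .
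\]
\end{theorem}

The argument in \cite{JKS} is written in dimension one, and it applies in general as follows. By \cite[Theorem 2.1]{CE}, the densities $\mathcal D=dP^\theta/dP$ form a convex, weakly compact subset of $L^1$. They are bounded in every $L^p$ with $p<\infty$, so this set is also weakly compact in $L^{1+2/\epsilon}$. The function $E_P[\mathcal D\|x_T-\zeta\|^2]$ is linear and weakly continuous in $\mathcal D$, and convex and continuous in $\zeta\in\mathcal K_T$. Sion's theorem \cite{Si} gives the identity. No other result of \cite{JKS} is used in our proofs.

\begin{theorem}[See \cite{PW} for (1)--(3) and {\cite[Proposition 1]{Le}} for (4)]\label{info}
The following hold for probability measures and random elements on Polish spaces.

(1) If $\varphi$ is bounded and measurable, then $\int\varphi\,d\nu'\le\KL(\nu'\|\nu)+\log\int e^\varphi d\nu$.

(2) We have $\mathsf I(U;Y)\le E\,\KL(\mathrm{Law}(Y|U)\|\nu)$ for every $\nu$, with equality for $\nu=\mathrm{Law}(Y)$. If $X\to U\to Y$ is a Markov chain, then $\mathsf I(X;Y)\le\mathsf I(U;Y)$.

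(3) The total variation distance between $\nu'$ and $\nu$ is at most $\sqrt{\KL(\nu'\|\nu)/2}$.

(4) Let $\beta$ be a standard Brownian motion with respect to a filtration, and let $\Xi$ be adapted and absolutely continuous with $\Xi_0=0$. Then $\KL(\mathrm{Law}(\beta+\Xi)\|\mathbb W)\le\frac12E\int\|\dot\Xi_t\|^2dt$.
\end{theorem}

\begin{theorem}[See {\cite[Chapter 2]{Wa}}]\label{tails}
Let $W$ be a standard Gaussian vector in $\mathbb R^D$. Then
\[
P\big(\big|\|W\|^2-D\big|>t\big)\le2e^{-t^2/(8D)}\qquad(0\le t\le D).
\]
For $s\in\mathbb R^D$ and $t\ge0$, we have $P(|\langle s,W\rangle|>t\|s\|)\le2e^{-t^2/2}$. The last bound also holds for a vector of independent symmetric signs.
\end{theorem}

\end{document}
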